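# The worst-case price of separate penalty parameters in Augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Augmented Lagrangian algorithms of Andreani, Birgin, Martínez and Schuverdt are compared on KKT systems with a monotone mapping, affine equality constraints and bounds. Subproblems are solved exactly and the multiplier safeguards are assumed to be wide enough. Let $\kappa$ be a bound on the norm of a Lagrange multiplier, divided by the initial penalty parameter and by the feasibility tolerance. The algorithm with one penalty parameter stops after $O(\log^2\kappa)$ iterations and increases this parameter by a factor $O(\kappa)$. For the algorithm with one parameter per constraint, the worst case over all dimensions is shown to be $\Theta(\kappa)$ iterations on convex programs, attained on linear programs, and $\Theta(\kappa^2)$ iterations on monotone systems. The worst-case growth of its largest parameter is $\Theta(\kappa^2/\log\kappa)$ and $\Theta(\kappa^2)$, respectively.

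**Key words.** Augmented Lagrangian methods – KKT systems – penalty parameters – lower complexity bounds.

## 1. Introduction

Consider a bounded box $\Omega\subset\mathbb R^n$, an affine mapping $h:\mathbb R^n\to\mathbb R^m$ with transposed Jacobian $\nabla h$, and a continuous mapping $F$ that is monotone on $\Omega$. We call $(x_*,\lambda_*)\in\Omega\times\mathbb R^m$ a KKT pair if
$$h(x_*)=0,\qquad (F(x_*)+\nabla h\,\lambda_*)^T(x-x_*)\ge0\quad\forall\,x\in\Omega. \tag{1}$$
We speak of a *convex program* when $F=\nabla f$ for a convex function $f$. Then (1) characterizes the solutions of
$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ x\in\Omega .$$

Andreani, Birgin, Martínez and Schuverdt [1] proposed two Augmented Lagrangian algorithms for KKT systems. When feasibility does not improve enough, Algorithm A1 increases the penalty parameter of every constraint, while Algorithm A2 increases only the parameters of the constraints responsible for the failure. A componentwise test of this kind goes back to Powell [12]. Separate parameters are also used in [5, 10], and they have recently been shown to accelerate the final phase of ADMM on regular quadratic programs [17].

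It is proved in [1] that both algorithms keep their parameters bounded under local regularity assumptions. The experiments reported there favor A2, and the explanation offered is that its parameters tend to be smaller. We ask whether this advantage can be turned into a worst-case guarantee.

Much is known for a single parameter. If it is increased geometrically, the number of outer iterations is polylogarithmic in the tolerance; see Birgin and Martínez [2], and also [6, 16]. If it is constant and there are no safeguards, the method is a proximal point algorithm for the multipliers [14]. The infeasibility after $k$ iterations is then $O(1/k)$ for convex programs [9, 15] and $O(1/\sqrt k)$ for monotone systems [3]. Gu and Yang [7, 8] determined both rates exactly. These results give no lower bound for A2, which reacts to slow progress and disposes quickly of every example of fixed dimension. We know of no earlier sharp bounds for its updating rule.

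Let $D$ bound the norm of a multiplier, let $r$ be the initial penalty parameter, let $\varepsilon$ be the feasibility tolerance, and put $\kappa=D/(r\varepsilon)$. We assume exact subproblem solutions, zero initial multipliers, and a safeguarding interval that contains $[-2D,2D]$. The worst case over all problems, dimensions and starting points is as follows.

| | A1 | A2, convex programs | A2, monotone systems |
|---|---|---|---|
| Outer iterations | $O(\log^2\kappa)$ | $\Theta(\kappa)$ | $\Theta(\kappa^2)$ |
| Largest parameter divided by $r$ | $O(\kappa)$ | $\Theta(\kappa^2/\log\kappa)$ | $\Theta(\kappa^2)$ |

The main results are the four lower bounds. They hold for every progress ratio $\tau\in(0,1)$ and every growth factor $\gamma>1$, with constants that depend only on these two numbers. Thus A2 can need superpolynomially more iterations than A1, and its worst case is of the same order as that of a method that never updates the penalty parameters. Its largest parameter can also be exponentially larger than that of A1 on the same linear program.

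Section 2 states the algorithms and Section 3 gives the upper bounds. The lower bounds on the number of iterations are proved in Section 4, and those on the penalty parameters in Section 5. Section 6 gives a weaker bound for a wider class of updating rules. Section 7 contains final comments.

**Notation.** Components of a vector $v$ are written $[v]_i$, and $e_j$ is a canonical basis vector. We put $\|v\|_R^2=v^TRv$, $t_+=\max\{t,0\}$ and $\theta=1/\tau$. The constants $K,K_1,K_2,\dots$ depend only on $\tau$ and $\gamma$.

## 2. Model algorithms

For $\rho\in\mathbb R^m$ with positive components and $R=\operatorname{diag}(\rho)$, let
$$G(x,\lambda,\rho)=F(x)+\nabla h\,(\lambda+Rh(x)).$$
For a convex program, $G$ is the gradient of $L(x,\lambda,\rho)=f(x)+\lambda^Th(x)+\frac12\|h(x)\|_R^2$.

**Algorithm A.** The data are $x_0\in\Omega$, $\tau\in(0,1)$, $\gamma>1$, $r>0$, $\varepsilon>0$ and a closed interval $\Lambda\subseteq\mathbb R$ containing $0$. Start with $k=1$, $\bar\lambda_1=0$ and $\rho_1=(r,\dots,r)$. Write $R_k=\operatorname{diag}(\rho_k)$.

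**Step 1.** *Subproblem.* Find $x_k\in\Omega$ with $G(x_k,\bar\lambda_k,\rho_k)^T(x-x_k)\ge0$ for all $x\in\Omega$.

**Step 2.** *Multipliers.* Put $\lambda_{k+1}=\bar\lambda_k+R_kh(x_k)$. Stop if $\|h(x_k)\|_\infty\le\varepsilon$. Otherwise let $\bar\lambda_{k+1}$ be the projection of $\lambda_{k+1}$ onto $\Lambda^m$.

**Step 3.** *Penalty parameters.* Let $\Gamma_k=\{i : |h_i(x_k)|>\tau\|h(x_{k-1})\|_\infty\}$. To obtain $\rho_{k+1}$ from $\rho_k$:

- Algorithm A1 multiplies all components by $\gamma$ if $\Gamma_k\ne\emptyset$, and changes none otherwise.
- Algorithm A2 multiplies the components indexed by $\Gamma_k$ by $\gamma$, and keeps the others.

Increase $k$ by one and return to Step 1.

We denote by $N$ the number of iterations at which the stopping test fails, and by $\hat\rho=\|\rho_{N+1}\|_\infty/r$ the growth of the largest parameter.

**Assumption M.** *The mapping $F$ is continuous and monotone on $\Omega$, $h$ is affine, there is a KKT pair with $\|\lambda_*\|_2\le D$, and $[-2D,2D]\subseteq\Lambda$. Moreover, $\kappa=D/(r\varepsilon)\ge2$.*

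*Remark 1.* (i) These are the algorithms of [1], with the multiplier formula and the stopping test used in its experiments. An exact solution at Step 1 exists by compactness, and it is acceptable under every choice of inner tolerances in [1]. We also allow $\Lambda=\mathbb R$. Since the constraints are affine, the Constant Positive Linear Dependence condition of [1] holds at every feasible point.

(ii) Dividing $h$ by $\varepsilon$, $F$ by $r\varepsilon^2$, the multipliers and $\Lambda$ by $r\varepsilon$, and the penalty parameters by $r$ does not change the points $x_k$. In Sections 3–5 we therefore take $r=\varepsilon=1$ and $D=\kappa$.

## 3. Upper bounds

Assumption M is in force in this section. The arguments adapt standard proximal point estimates [4, 9, 14] to the safeguards. Put
$$v_k=h(x_k),\qquad Q_k=\|v_k\|_{R_k}^2,\qquad u_k=v_k^T(\lambda_*-\lambda_{k+1}).$$
For $k\le N$ we split $v_k=\xi_k+\zeta_k$, where
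$$\xi_k=R_k^{-1}(\bar\lambda_{k+1}-\bar\lambda_k),\qquad \zeta_k=R_k^{-1}(\lambda_{k+1}-\bar\lambda_{k+1}).$$
Because $\bar\lambda_k\in\Lambda^m$, we have $[\xi_k]_i[\zeta_k]_i\ge0$ for all $i$.

**Lemma 1.** *For all $k\le N$ we have $u_k\ge0$ and*
$$\|\bar\lambda_{k+1}-\lambda_*\|_{R_k^{-1}}^2+Q_k+2u_k+2\kappa\|\zeta_k\|_1\le\|\bar\lambda_k-\lambda_*\|^2_{R_k^{-1}}. \tag{2}$$
*Consequently,*
$$\sum_{k=1}^N\big(Q_k+2u_k+2\kappa\|\zeta_k\|_1\big)\le\kappa^2. \tag{3}$$

*Proof.* Add the inequality of Step 1 at $x=x_*$ to (1) at $x=x_k$. This gives $u_k\ge(F(x_k)-F(x_*))^T(x_k-x_*)\ge0$. Since $\bar\lambda_k=\lambda_{k+1}-R_kv_k$,
$$\|\bar\lambda_k-\lambda_*\|^2_{R_k^{-1}}=\|\lambda_{k+1}-\lambda_*\|^2_{R_k^{-1}}+Q_k+2u_k .$$
If $[\zeta_k]_i\neq0$, then $[\bar\lambda_{k+1}]_i$ is an endpoint of $\Lambda$. In that case $[\bar\lambda_{k+1}-\lambda_*]_i$ has the sign of $[\zeta_k]_i$ and modulus at least $\kappa$. Expanding $\lambda_{k+1}-\lambda_*=(\bar\lambda_{k+1}-\lambda_*)+R_k\zeta_k$ gives (2). The penalty parameters never decrease, so summation gives (3). □

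**Theorem 1.** *Under Assumption M, Algorithm A1 satisfies*
$$\hat\rho\le\gamma\kappa,\qquad N\le(2+\log_\gamma\kappa)(1+\log_\theta\kappa).$$

*Proof.* Here $R_k=\|\rho_k\|_\infty I$. Multiplying (2) by $\|\rho_k\|_\infty$ shows that $\|\bar\lambda_k-\lambda_*\|_2$ is nonincreasing and that
$$\|\rho_k\|_\infty\|v_k\|_2\le\|\lambda_*\|_2\qquad(k\le N). \tag{4}$$
As $\|v_k\|_\infty>1$ for $k\le N$, we get $\hat\rho\le\gamma\kappa$.

We now count as in [2]. Let $J$ be the number of indices $k\le N$ with $\Gamma_k\neq\emptyset$. Cut $\{1,\dots,N\}$ into blocks that begin at $1$ and at these indices. Within a block, $\|v_k\|_\infty$ is multiplied by at most $\tau$ at each step, and by (3) it stays in $(1,\kappa]$. Hence
$$N\le(1+J)(1+\log_\theta\kappa). \tag{5}$$
Finally, $J=\log_\gamma\hat\rho\le1+\log_\gamma\kappa$. □

**Lemma 2.** *For a convex program and all $k\le N$,*
$$Q_k\le\frac{\kappa^2}{k},\qquad \sum_{l=k}^N\|\xi_l\|_2^2\le\frac{\kappa^2}{k}.$$

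*Proof.* For $k\le N+1$ put
$$\varphi_k=f(x_*)-f(x_k)-\lambda_{k+1}^Tv_k,\qquad E_k=f(x_*)-L(x_k,\bar\lambda_k,\rho_k)=\varphi_k+\tfrac12Q_k .$$
On $\Omega$, the point $x_k$ minimizes $f+\lambda_{k+1}^Th$ and $x_*$ minimizes $f+\lambda_*^Th$. Thus $0\le\varphi_k\le u_k$, and (3) gives $\sum_{k\le N}E_k\le\kappa^2/2$.

For $k\le N$ and $x\in\Omega$, the relations $\rho_{k+1}\ge\rho_k$ and $\bar\lambda_{k+1}=\lambda_{k+1}-R_k\zeta_k$ imply
$$\begin{aligned}L(x,\bar\lambda_{k+1},\rho_{k+1})&\ge f(x)+\lambda_{k+1}^Th(x)+\tfrac12\|h(x)-\zeta_k\|_{R_k}^2-\tfrac12\|\zeta_k\|_{R_k}^2\\&\ge f(x_*)-\varphi_k-\tfrac12\|\zeta_k\|^2_{R_k}.\end{aligned}$$
Since $Q_k\ge\|\xi_k\|^2_{R_k}+\|\zeta_k\|^2_{R_k}$, it follows that $E_{k+1}\le E_k-\frac12\|\xi_k\|_2^2$. In particular $E_k$ is nonincreasing, so $2E_k\le\kappa^2/k$. Both quantities in the statement are at most $2E_k$. □

**Theorem 2.** *Under Assumption M, Algorithm A2 satisfies*
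$$N\le\kappa^2,\qquad \hat\rho\le\gamma\theta^2\kappa^2,\qquad N=O(m\log^2\kappa).$$
*For a convex program it also satisfies*
$$N\le5\kappa,\qquad \hat\rho\log_\gamma\hat\rho\le\gamma\theta^2\kappa^2,$$
*so that $\hat\rho=O(\kappa^2/\log\kappa)$.*

*Proof.* We have $Q_k>1$ for $k\le N$, so (3) gives $N\le\kappa^2$.

Write $\hat\rho=\gamma^t$. The bounds on $\hat\rho$ are trivial if $t\le1$. Otherwise the parameter of some constraint $i$ passes from $\gamma^{t-1}$ to $\gamma^t$ at an iteration $k$ with $2\le t\le k\le N$. There $|[v_k]_i|>\tau\|v_{k-1}\|_\infty>\tau$, and hence $\hat\rho\le\gamma\theta^2Q_k$. We have $Q_k\le\kappa^2$ by (3), and $Q_k\le\kappa^2/t$ in the convex case by Lemma 2.

Inequality (5) also holds for A2, with $J\le m\log_\gamma\hat\rho$. This gives the bound involving $m$.

Finally, consider a convex program. For each $k\le N$, either $\|\xi_k\|_\infty>1/2$ or $\|\zeta_k\|_\infty>1/2$. By (3), the second event occurs at most $\kappa$ times. By Lemma 2, the first occurs at most $2\kappa$ times with $k\ge\lceil2\kappa\rceil$. There are fewer than $2\kappa$ smaller indices, so $N\le5\kappa$. □

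*Remark 2.* The proofs of $N\le\kappa^2$ and $N\le5\kappa$ use only that the penalty parameters do not decrease. They remain valid if Step 3 never changes them.

## 4. Lower bounds on the number of iterations

We prescribe the constraint values along a long execution of A2 and then construct a problem that produces them. This interpolation approach rests on the idea of cyclic monotonicity [13] and is familiar from performance estimation [15]. The difficulty here is that the prescribed values must obey Step 3.

A *pattern* of length $T$ consists of nonnegative vectors $v_1,\dots,v_T\in\mathbb R^\nu$ with $\|v_k\|_\infty=\theta$, some of whose entries are *marked*. Entries greater than $1$ must be marked, and entries smaller than $1$ must not be. Entries equal to $1$ may be of either kind. The *weight* of component $i$ at time $k$ is $\gamma^t$, where $t$ is the number of its marks at times before $k$. With $R_k$ the diagonal matrix of the weights, put
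$$y_k=\sum_{l=1}^kR_lv_l\qquad(k\le T).$$

**Lemma 3.** *Given a pattern, put $v_{T+1}=0$. Suppose that $y_{T+1}\in\mathbb R^\nu$ and a continuous monotone mapping $F$ on $\mathbb R^{T+1}$ satisfy*
$$[F(e_k)]_j+v_j^Ty_k>[F(e_k)]_k+v_k^Ty_k\qquad\text{for all } j\ne k\text{ in }\{1,\dots,T+1\}. \tag{6}$$
*Let $\kappa\ge1+\max\{\|y_T\|_\infty,\|y_{T+1}\|_2\}$, $\Lambda\supseteq[-2\kappa,2\kappa]$ and $\Omega=[0,1]^{T+1}$. Then there is an affine $h$ with $\nu+1$ components such that Assumption M holds and Algorithm A2, started at $e_1$, has $N\ge T$. In the first $T$ iterations the subproblem solutions are unique and the safeguards are inactive.*

*Proof.* Replace each marked entry equal to $1$ by $1+\eta$, and recompute $y_1,\dots,y_T$. For small $\eta>0$ we still have (6), $\|v_k\|_\infty=\theta$ and $\|y_T\|_\infty\le\kappa$. Now an entry is marked exactly when it exceeds $1$.

Let $g_{jk}=[F(e_k)]_j+v_j^Ty_k$, and choose $z_k$ with $g_{kk}<z_k<\min_{j\ne k}g_{jk}$. For $\alpha>0$ put
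$$\mu_0=0,\quad \mu_k=-z_k/\alpha\ \ (1\le k\le T+1),\qquad \omega_k=\mu_k-\mu_{k-1}\ \ (1\le k\le T),\quad\omega_{T+1}=0 .$$
Define
$$h(x)=\Big(\sum_j[x]_jv_j,\ \ \sum_j(\alpha+\omega_j)[x]_j-\alpha\Big).$$
Then $h(e_k)=(v_k,\omega_k)$. Component $j$ of $G^k:=F(e_k)+\nabla h\,(y_k,\mu_k)$ equals $g_{jk}-z_k+\omega_j\mu_k$. Take $\alpha$ so large that all $|\mu_k|\le1/2$ and that these components are negative for $j=k$ and positive for $j\neq k$. Then
$$(G^k)^T(x-e_k)>0\qquad\forall\,x\in\Omega\setminus\{e_k\}. \tag{7}$$
For $k=T+1$ this shows that $e_{T+1}$ and $(y_{T+1},\mu_{T+1})$ form a KKT pair. The multiplier has norm at most $\kappa$.

Suppose that iteration $k\le T$ begins with multipliers $(y_{k-1},\mu_{k-1})$, penalty matrix $\operatorname{diag}(R_k,1)$ and $\|h(x_{k-1})\|_\infty=\theta$. This is true for $k=1$, with $y_0=0$. Then $G(e_k,\bar\lambda_k,\rho_k)=G^k$. By (7) and the monotonicity of $G(\cdot,\bar\lambda_k,\rho_k)$, the only solution of the subproblem is $e_k$.

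Since $|\omega_k|\le1$, we have $\|h(e_k)\|_\infty=\theta>1$, and the algorithm does not stop. The new multipliers $(y_k,\mu_k)$ are not affected by the projection. The threshold at Step 3 is $\tau\theta=1$, so $\Gamma_k$ is the set of components marked at time $k$. This completes the induction. □

To prolong the execution, we let a new constraint be the most violated one at each iteration. These *clock* constraints alone are incompatible with (6). We compensate for them with *relays*. A relay is a constraint that is mildly violated for some time, then has its penalty parameter increased repeatedly, and afterwards moves its multiplier a long way with a very small violation. Linear programs need relays on many time scales.

Define
$$\beta=\frac1{2048\gamma},\qquad C=\theta^2+10,\qquad B=1+\frac{256\gamma C}{(\gamma-1)\beta^2}.$$
Fix an integer $P$ so large that, with $W=256CP/\beta^2$,
$$1+\log_\gamma W\le P,\qquad \log_\gamma8\le P,\qquad CP\ge2(\theta^2+9+5B), \tag{8}$$
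and put $M=\lceil28CP\rceil$. All these numbers depend only on $\tau$ and $\gamma$.

Let $T\ge1$ and $S\ge0$ be integers. For each *level* $s\in\{0,\dots,S\}$ put
$$P_s=16^sP,\quad a_s=2^{-\min\{s,S-s\}},\quad b_s=\beta a_s^2,\quad w_s=Pa_s^{-3},\quad t_s=\lceil\log_\gamma(Wa_s^{-3})\rceil .$$
Then $a_0=1$ and, by (8),
$$\sum_sa_s\le4,\qquad P\le w_s\le2^{-s}P_s,\qquad t_s\le(1+s)P\le P_s. \tag{9}$$

The pattern $\mathcal V(T,S)$ has three kinds of components.

1. *Clocks.* For each $i\le T$, one component equals $\theta$ at time $i$, where it is marked, and is zero at other times.

2. *Starters.* There are $M$ unmarked components with value $(1-k/(14P))_+$ at time $k$.

3. *Relays.* There is one component for each level $s$ and each positive odd multiple $p\le T$ of $P_s$. Put $q=p+w_s+t_s$, so that $q\le p+2P_s$. The value at time $k$ is
$$\begin{cases}0,& k<p-4P_s,\\ a_s,& p-4P_s\le k<p\quad(\textit{approach}),\\ 1,& p\le k<q\quad(\textit{plateau}),\\ b_s\big(1-\frac{k-q}{128P_s}\big)_+,& k\ge q\quad(\textit{tail}).\end{cases}$$
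The relay is marked at the last $t_s$ times of its plateau. Its weight is therefore $1$ up to time $p+w_s$, and it lies between $Wa_s^{-3}$ and $\gamma Wa_s^{-3}$ in the tail.

The number $p$ determines the level of a relay, so $\nu\le2T+M$. Let $v_l^+$ be the componentwise maximum of $v_l,\dots,v_T$, and put $\delta_l=(v_l^+)^TR_lv_l$. Clearly
$$v_k^TR_lv_l\le\delta_l\qquad(l\le k\le T). \tag{10}$$
The next lemma says that the opposite inequality holds on average when $v_k$ is replaced by an earlier vector.

**Lemma 4.** *The pattern $\mathcal V(T,S)$ satisfies*
$$\sum_{l=1}^T\delta_l\le K_1T,\qquad \|y_T\|_\infty\le K_1P_S. \tag{11}$$
*Moreover, if $1\le j<k\le T$ and $k-j\le64P_S$, then*
$$v_j^T(y_k-y_j)\ge\sum_{l=j+1}^k(\delta_l+1). \tag{12}$$

*Proof.* We first bound the contributions to $\delta_l$. If $[v_l]_i>0$, then $[v_l^+]_i=[v_l]_i$, except during an approach, where $[v_l^+]_i=1$. The clocks contribute $\theta^2$ and the starters at most $M$. At most two relays of each level are in their approach, and together they contribute at most $2\sum_sa_s\le8$. At most 64 relays of each level have a positive tail value, and together they contribute at most
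$$64\sum_s\gamma Wa_s^{-3}b_s^2\le256\gamma\beta^2W=\beta W/8. \tag{13}$$

The plateaus are estimated over intervals. Let $0\le j<k\le T$ and $\Delta=k-j$. Let $\Pi(j,k)$ be the sum of the weights, at plateau times $l\le k$, of all relays with $j<p\le k$. We claim that
$$\Pi(j,k)\le5B\Delta,\qquad\text{and}\qquad\Pi(j,k)\le\Delta\ \text{ if }\Delta\le P. \tag{14}$$
The weights along a whole plateau add up to at most $w_s+\gamma^{t_s}/(\gamma-1)\le Bw_s$. If $\Delta\le w_s$, the weight of a relay counted in $\Pi(j,k)$ is still $1$ at time $k$, so it contributes at most $\Delta$. In all cases, a relay contributes at most $B\min\{\Delta,w_s\}$.

The levels with $P_s\ge\Delta$ supply at most one relay in total, because their values of $p$ are distinct multiples of the smallest such $P_s$. A level with $P_s<\Delta$ supplies at most $2\Delta/P_s$ relays. By (9),
$$\Pi(j,k)\le B\Delta+2B\Delta\sum_s2^{-s}\le5B\Delta.$$
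If $\Delta\le P$, there is at most one relay, and $\Delta\le w_s$ for it. This proves (14).

Taking $j=0$ and $k=T$ gives $\sum_l\delta_l\le(\theta^2+M+8+\beta W/8+5B)T$. In $y_T$, the entry of a clock is $\theta$ and that of a starter is at most $14P$. The entry of a relay is at most
$$4P_s+Bw_s+128P_s\gamma Wa_s^{-3}b_s\le(4+B)P_s+\frac{WP_s}{16a_s}. \tag{15}$$
Since $P_s/a_s\le2^{S-s}P_s\le P_S$, we obtain (11).

For (12), write
$$v_j^T(y_k-y_j)-\sum_{l=j+1}^k\delta_l=\sum_{l=j+1}^k(v_j-v_l^+)^TR_lv_l. \tag{16}$$
As $v_j\ge0$, the contribution of a component to the term of index $l$ is at least minus its contribution to $\delta_l$. Clocks and approaches therefore contribute at least $-(\theta^2+8)\Delta$ to (16). A relay with $p\le j$ that is on its plateau at time $l$ was also on it at time $j$, and contributes zero. Hence plateaus contribute at least $-\Pi(j,k)$.

Let $H_l$ be the contribution of starters and tails to the term of index $l$, and put $d=l-j$. We show that
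$$H_l\ge C\min\{d,4P\}. \tag{17}$$
Starters are nonincreasing, so their contributions are always nonnegative.

*Case $d\le4P$.* If a relay is in its tail at time $l$, then $j\ge p-4P_s$. Its value at time $j$ is thus at least its value at time $l$, and its contribution is nonnegative. It remains to find a contribution of size $Cd$.

If $j<3P$, then $l<7P$, and the starters give at least $M\cdot\frac12\cdot\frac d{14P}\ge Cd$. If $j\ge3P$, take the relay of level $0$ with the largest $q\le j$. It exists because $q\le3P$ when $p=P$. We have $j-q<2P$ and $l-q<6P$, so this relay gives at least
$$W\cdot\frac\beta2\cdot\frac{\beta d}{128P}=Cd .$$

*Case $d>4P$.* Since $d\le64P_S$, there is a level $s$ with $4P_s<d\le64P_s$. Let $p$ be the smallest odd multiple of $P_s$ greater than $j$. Then $p\le j+2P_s$ and $j<q\le j+4P_s<l\le T$. The corresponding relay exists. Its value is $a_s$ at time $j$ and lies in $[b_s/2,b_s]$ at time $l$. It contributes at least
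$$Wa_s^{-3}\cdot\frac{b_s}2\cdot(a_s-b_s)\ge\beta W/4 .$$
By (13), the other tails contribute at least $-\beta W/8$. So $H_l\ge\beta W/8\ge4CP$, and (17) is proved.

It follows that (16) is at least
$$C\sum_{d=1}^\Delta\min\{d,4P\}-(\theta^2+8)\Delta-\Pi(j,k).$$
If $\Delta\le P$, this is at least $(C-\theta^2-9)\Delta=\Delta$, by (14). If $\Delta>P$, then $\min\{d,4P\}\ge dP/\Delta$ for $d\le\Delta$. By (14) and (8), the expression is then at least $(CP/2-\theta^2-8-5B)\Delta\ge\Delta$. □

We can now prove that the bound $N\le5\kappa$ has the right order.

**Theorem 3.** *For all $\tau\in(0,1)$ and $\gamma>1$ there is a constant $K$ with the following property. Let $T\ge1$ be an integer, $\kappa\ge KT$ and $\Lambda\supseteq[-2\kappa,2\kappa]$. Then there are a linear program satisfying Assumption M, with $n=T+1$ and $m\le2T+K$, and a starting point for which Algorithm A2 has $N\ge T$.*

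*Proof.* Let $S\ge0$ be the smallest integer with $64P_S\ge T$. Then $P_S\le\max\{P,T\}$. Add to $\mathcal V(T,S)$ one unmarked component with constant value $1$. This adds $1$ to each $\delta_l$ and to each $v_j^TR_lv_l$. Hence (10) and (12) remain true, the latter for all $1\le j<k\le T$. By (11), $\sum_l\delta_l$ and $\|y_T\|_\infty$ are $O(T)$.

Put
$$\psi_k=1+\sum_{l=k+1}^T\big(\delta_l+\tfrac12\big)\quad(0\le k\le T),\qquad\psi_{T+1}=0 .$$
Let $y_{T+1}$ equal $\psi_0$ in the new component and zero elsewhere, so that $\|y_{T+1}\|_2=O(T)$. Define $f(x)=c^Tx$ with $[c]_j=-\psi_j-v_j^Ty_j$. For $F=\nabla f$, condition (6) reads
$$\psi_j-\psi_k<v_j^T(y_k-y_j)\qquad(j\ne k).$$
There are four cases.

- If $j<k\le T$, it follows from (12).
- If $k<j\le T$, then (10) gives $v_j^T(y_j-y_k)\le\sum_{l=k+1}^j\delta_l<\psi_k-\psi_j$.
- If $j=T+1$, it says that $\psi_k>0$.
- If $k=T+1$, then $v_j^Ty_{T+1}=\psi_0$, and (10) gives $v_j^Ty_j\le\sum_{l\le j}\delta_l<\psi_0-\psi_j$.

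Lemma 3 now applies, with $m\le2T+M+2$. □

For monotone systems a single level of relays is enough, and the multiplier can be much smaller.

**Theorem 4.** *For all $\tau\in(0,1)$ and $\gamma>1$ there is a constant $K$ with the following property. Let $T\ge1$ be an integer, $\kappa\ge K\sqrt T$ and $\Lambda\supseteq[-2\kappa,2\kappa]$. Then there are a KKT system satisfying Assumption M, with $F$ linear and skew-symmetric, $n=T+1$ and $m\le2T+K$, and a starting point for which Algorithm A2 has $N\ge T$.*

*Proof.* Take the pattern $\mathcal V(T,0)$, with $v_{T+1}=0$ and $y_{T+1}=y_T+(1,\dots,1)$. By (11), $\|y_T\|_\infty=O(1)$ and $\|y_{T+1}\|_2=O(\sqrt T)$. We claim that
$$(v_j-v_k)^T(y_k-y_j)>0\qquad(1\le j<k\le T+1). \tag{18}$$
For $k=T+1$ this holds because all entries of $y_{T+1}-y_j$ are positive. For $k\le T$ and $k-j\le64P$ it follows from (10) and (12).

Let $k\le T$ and $k-j>64P$. The relay with the smallest $p>j$ has value $a_0=1$ at time $j$. At each of the times $j+4P+1,\dots,j+64P$, its weight is at least $W$ and its value at least $\beta/2$. Hence
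$$v_j^T(y_k-y_j)\ge30\beta WP .$$
At time $k$ the starters vanish. At most three relays are in their approach or on their plateau, and their entries in $y_k$ are at most $(4+B)P$. At most 64 relays have a positive tail value, and this value is at most $\beta$. By (15),
$$\begin{aligned}v_k^T(y_k-y_j)\le v_k^Ty_k&\le\theta^2+3(4+B)P+64\beta\,(4+B+W/16)P\\&\le(\theta^2+16+4B)P+4\beta WP .\end{aligned}$$
Since $\beta W\ge CP\ge\theta^2+16+4B$ by (8), the right side is at most $5\beta WP$. This proves (18).

Define $F(x)=Ax$, where $A_{jk}=\frac12(v_k-v_j)^T(y_j+y_k)$. The matrix $A$ is skew-symmetric, so $F$ is monotone. The left side of (6) exceeds the right side by $\frac12(v_j-v_k)^T(y_k-y_j)$. This expression is symmetric in $j$ and $k$, and it is positive by (18). Lemma 3 gives the result. □

*Remark 3.* The slow convergence in Theorem 3 does not depend on degeneracy of the constraints. Using the perturbed pattern from the proof of Lemma 3, let
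$$f_0(x)=\max_{k\le T+1}\{[c]_k-y_k^T(x-v_k)\},\qquad x\in\mathbb R^\nu .$$
By (6), only the piece of index $k$ is active near $v_k$. Convolution with a mollifier of small support gives a convex $C^\infty$ function $f$ with $\nabla f(v_k)=-y_k$ for all $k\le T+1$. Consider
$$\text{Minimize } f(x)\ \text{ subject to } x=0,\ x\in[-2\theta,2\theta]^\nu .$$
Its multiplier is $y_{T+1}$ and its subproblems are strongly convex. Started at $v_1$, Algorithm A2 generates $x_k=v_k$ for $k\le T$. Here the constraint Jacobian is the identity and the solution is interior. So Assumption NS of [1], the regularity condition used there to bound the penalty parameters, is satisfied.

## 5. Lower bounds on the penalty parameters

The following examples have one or two variables. Many constraints remain at or below the threshold of Step 3, so A2 increases only one parameter.

**Theorem 5.** *Let $\tau\in(0,1)$ and $\gamma>1$. There is a constant $K$ such that, for all sufficiently large $\kappa$ and every $\Lambda\supseteq[-2\kappa,2\kappa]$, the following problems exist. Both satisfy Assumption M, and the bounds hold for a suitable starting point.*

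1. *A linear program with $n=1$ on which Algorithm A2 has $\hat\rho\ge\kappa^2/(K\log\kappa)$, while Algorithm A1 has $\hat\rho\le K\log\kappa$.*
2. *A KKT system with $n=2$ and affine $F$ on which Algorithm A2 has $\hat\rho\ge\kappa^2/K$.*

*Proof.* For the first part, let $t\ge1$ be an integer, $\nu=\lceil\gamma^t/t\rceil$ and $c=\theta^2\gamma^t/(\gamma-1)+\nu t$. Then $c\le K_2\nu t$. Take
$$f(x)=-cx,\qquad h(x)=xa,\qquad a=(\theta,1,\dots,1)\in\mathbb R^{1+\nu},\qquad\Omega=[0,1],\qquad x_0=1 .$$
The point $0$ and $\lambda_*=ca/\|a\|_2^2$ form a KKT pair, and $\|\lambda_*\|_2^2\le c^2/\nu\le K_3t\gamma^t$. Choose the largest $t$ with $K_3t\gamma^t\le\kappa^2$. Then $t=\Theta(\log\kappa)$ and $\gamma^t=\Theta(\kappa^2/\log\kappa)$.

We show by induction that A2 has $x_k=1$ and $\Gamma_k=\{1\}$ for $k\le t$. The multiplier estimates are nonnegative, so the safeguards can only reduce them. The derivative of the $k$-th subproblem at $x=1$ is therefore at most
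$$-c+\theta^2\frac{\gamma^k-1}{\gamma-1}+\nu k<0 .$$
Thus $x_k=1$ and the stopping test fails. The threshold at Step 3 is $1$, so $\Gamma_k=\{1\}$. It follows that $\hat\rho\ge\gamma^t$.

For A1 and $k\le N$ we have $\theta x_k>1$. Then (4) gives $\|\rho_k\|_\infty\le\theta c/\|a\|_2^2\le\theta K_2t$, and hence $\hat\rho=O(\log\kappa)$.

For the second part, put $\eta=(1-\tau)/2$ and $\nu=\lceil\theta^2\gamma^{t+1}/(\eta(\gamma-1)^2)\rceil$. Denote the variables by $(x,z)\in[0,1]^2$, start at $(1,0)$, and take
$$F(x,z)=\nu\,(-z,\ x-1),\qquad h(x,z)=(\theta x,z,\dots,z)\in\mathbb R^{1+\nu}.$$
The mapping $F$ is monotone. The origin and $\lambda_*=(0,1,\dots,1)$ form a KKT pair. Choose the largest $t$ for which $\nu\le\kappa^2$, so that $\gamma^t=\Theta(\kappa^2)$. Put $\eta_k=\theta^2\gamma^k/((\gamma-1)\nu)$, and note that $\sum_{k\le t}\eta_k\le\eta$.

We show by induction that, for $k\le t$,
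$$1-\eta\le x_k\le1,\qquad0\le z_k\le\eta_k,\qquad\Gamma_k=\{1\}.$$
At iteration $k$ the multipliers have the form $(\lambda,\mu,\dots,\mu)$, with
$$0\le\lambda\le\theta\frac{\gamma^{k-1}-1}{\gamma-1},\qquad 0\le\mu\le\sum_{l<k}\eta_l.$$
The equation $G=0$ reads
$$z=\theta(\lambda+\gamma^{k-1}\theta x)/\nu,\qquad x=1-\mu-z .$$
The first formula maps $[0,1]$ into $[0,\eta_k]$, and the second maps $[0,\eta_k]$ into $[1-\eta,1]$. Their composition has a fixed point, so $G$ has a zero in the stated ranges. It is the only solution of the subproblem, because $G$ is strongly monotone. Moreover,
$$\theta x_k>1\ge\tau\|h(x_{k-1},z_{k-1})\|_\infty\ge1-\eta>z_k .$$
So the algorithm does not stop and $\Gamma_k=\{1\}$. Therefore $\hat\rho\ge\gamma^t$. □

Theorems 1–5 establish all the entries of the table in Section 1.

## 6. Other updating rules

One may hope to recover the bound of Theorem 1 through another componentwise test, larger increases or better multiplier estimates. The following chain example, in the spirit of the lower bounds for gradient methods in [11], limits this possibility. Here $r=1$, but $\varepsilon$ is not normalized.

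Call a method *violation-driven* if each $x_k$ minimizes $L(\cdot,\bar\lambda_k,\rho_k)$ on $\Omega$, and if
$$[\bar\lambda_k]_i=0\ \text{ and }\ [\rho_k]_i=1\qquad\text{whenever }h_i(x_0)=\dots=h_i(x_{k-1})=0.$$
Once a constraint has been violated, its multiplier and its positive penalty parameter may be chosen in any way. Algorithm A2 is violation-driven and A1 is not.

**Theorem 6.** *Let $m\ge2$, $\varepsilon=1/(2m)$ and $x_0=0$. Consider the minimization of $3\sum_j[x]_j$ over $[0,1]^m$ subject to*
$$h_1(x)=1-[x]_1=0,\qquad h_i(x)=[x]_{i-1}-[x]_i=0\quad(2\le i\le m).$$
*Every violation-driven method needs at least $m$ subproblems to reach $\|h(x_k)\|_\infty\le\varepsilon$. If $\Lambda\supseteq[-6m^{3/2},6m^{3/2}]$, Algorithm A1 needs $O(\log^2m)$.*

*Proof.* We show that $[x_k]_j=0$ for $j>k$. This is true for $k=0$. If it holds before iteration $k$, no constraint of index $i>k$ has been violated yet. For $j>k$, the partial derivative of the subproblem with respect to $[x]_j$ is then $3-h_j(x)+h_{j+1}(x)$, with $h_{m+1}=0$. This is at least $1$ on $\Omega$, so $[x_k]_j=0$.

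For $k<m$ it follows that $\sum_ih_i(x_k)=1$, and hence $\|h(x_k)\|_\infty\ge1/m>\varepsilon$.

The point $(1,\dots,1)$ and $[\lambda_*]_i=3(m-i+1)$ form a KKT pair. Theorem 1 applies with $D=3m^{3/2}$ and $\kappa=6m^{5/2}$. □

*Remark 4.* Occasional simultaneous increases restore a polylogarithmic bound. Fix an integer $p\ge1$, and modify A2 so that it multiplies all the parameters by $\gamma$ on every $p$-th occasion on which $\Gamma_k\ne\emptyset$. Consider an iteration $k\le N$ preceded by $g$ such increases, in the setting of Section 3. By (2),
$$\gamma^g<Q_k\le\|\bar\lambda_k-\lambda_*\|_{R_k^{-1}}^2\le\kappa^2\gamma^{-g}.$$
Thus $g<\log_\gamma\kappa$, and (5) gives $N=O(p\log^2\kappa)$.

## 7. Conclusions

Under Assumption M and with exact subproblem solutions, we have determined up to constant factors the worst-case number of iterations and the worst-case penalty growth of Algorithm A2. In both respects it is inferior to A1. The advantage observed in [1] therefore cannot be made into a uniform guarantee for either quantity, even on linear programs.

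This does not contradict the experiments of [1]. Our examples depend on the tolerance, their number of constraints grows with $\kappa$, and the constants in Section 4 are very large. Theorem 2 shows that, for the iteration bounds, a growing number of constraints is necessary.

Two questions remain. When $m$ is large but much smaller than $\kappa$, we have located the worst-case number of iterations only between a multiple of $m$ and a multiple of $m\log^2\kappa$. We also do not know the best dependence on $\kappa$ that a violation-driven method can achieve; Theorem 6 shows that its exponent is at least $2/5$.
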